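# How Many Clean Inputs Does Robust Online Learning Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In robust online learning, the learner predicts on a perturbed input and is afterwards shown the label and the clean input. We ask how many of the clean inputs it needs. Our learner sees every label but may request, in secret, only $q$ of the $T$ clean inputs. For a class of $\mathcal U$-adversarial Littlestone dimension $d$, any $q=\omega(d)$ gives sublinear regret on fixed sequences. We show that an adversary who watches the predictions raises this threshold to $\sqrt{dT}$. We construct a class on the real line, with perturbations of radius one, on which every learner has regret $\Omega(\min\{T,dT^2/q^2\})$, and we give a learner for all classes that matches the threshold. In dimension one we determine the whole tradeoff up to logarithmic factors: the worst-case optimal regret is $\min\{T,\sqrt T+T^2/q^2\}$. Retaining regret $\tilde O(\sqrt T)$ there takes $\tilde\Theta(T^{3/4})$ clean inputs.

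## 1 Introduction

Ashkezari [Ash26] introduced a model of online classification under adversarial perturbations, together with a dimension $d=\mathrm L_{\mathcal U}(\mathcal H)$ that governs it. The optimal mistake bound is $d$, and regret $O(\sqrt{dT\log T})$ is achievable. These results assume that the clean input is disclosed after every round, and that paper asks whether the assumption can be removed or weakened. Recovering a clean input means undoing an attack, so it is natural to treat clean inputs as a limited resource. We address two questions:

- How many clean inputs are needed for sublinear regret?
- How many are needed to keep the regret near $\sqrt T$?

The difficulty is that a learner who uses a clean input gives away, through its predictions, that it has seen it. The adversary can then continue the sequence so that the best hypothesis is not robust on the inputs that were seen. This costs the hypothesis one error per request and makes the request worthless. Only a fairly large set of requests can be kept hidden.

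### Related work

The model of [Ash26] builds on [Lit88, BPS09], and its agnostic learner uses the experts of [HMR+23]. We know of no earlier bounds for a budget of clean inputs. Other budgets have been studied, such as labels [CLS05] and oracle calls [AHR26]. For a fixed finite set of experts, any unbounded number of labels gives sublinear regret, even against an adaptive adversary [CLS05]. Our lower bound shows that clean inputs behave differently. Separations between oblivious and adaptive adversaries are known under memory constraints [KMNS21, PR23] and privacy constraints [AFKT23]. Our learner has neither constraint.

Our adversary adapts the interactive fingerprinting code of Steinke and Ullman [SU15], which builds on [FT01, Tar08]. We use their arcsine distribution, correlation scores and revocation of users, and we use one-time pads as in [HU14]. What we add is a class of small dimension that allows rounds to be revoked in hindsight, and an analysis that charges false accusations to the learner's own loss.

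Running many copies of an algorithm to withstand adaptivity is due to [HKM+20]. Our information bounds follow [RZ16, FS18, Bla23]. Lemma 6 is a random-sample form of the fractional covers of [ABD+21, AB26]. Section 5 borrows from the sparse vector technique [DNR+09] the idea of paying only for positive outputs.

### Contributions

We allow the adversary $k$ calls to the predictor per round. The case $k=1$ is the usual adaptive adversary. Let $\kappa=\sqrt{dkT}/q$.

- We construct a class of dimension $d$ on which the regret is $\Omega(T\min\{1,\kappa^2\})$ whenever $q$ is at most a small constant times $T$ (Theorem 5). If $k\ge T/d$, sublinear regret therefore needs a constant fraction of all clean inputs.
- We show that every class of dimension $d$ admits regret $O(\kappa T+\sqrt{dT\log(1/\kappa)})$ for $\kappa\le1/4$ (Theorem 7). Hence the threshold $\sqrt{dkT}$ is tight, with no logarithmic gap.
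- For $d=k=1$ we give a different learner that matches the lower bound, up to logarithmic factors, for every budget (Theorem 11).
- Against an oblivious adversary, we show that the cost of the budget is only of order $dT/q$ (Theorem 12).

For larger $d$ or $k$, we determine the threshold but not the exact rate above it.

## 2 Setup and Problem Formulation

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$, and let $\mathcal U(x)\subseteq\mathcal X$ be the set of perturbations of $x$. The robust loss $l_{\mathcal U}(h,(x,y))$ is $0$ if $h\equiv y$ on $\mathcal U(x)$, and $1$ otherwise. A sequence of examples is *realizable* if some $h\in\mathcal H$ has zero robust loss on all of them.

Consider complete binary trees whose internal nodes carry pairs $(x^0,x^1)$ with $\mathcal U(x^0)\cap\mathcal U(x^1)\neq\emptyset$. Leaving a node by edge $y$ produces the example $(x^y,y)$. A tree is *shattered* if every path produces a realizable sequence. The dimension $\mathrm L_{\mathcal U}(\mathcal H)$ is the largest depth of a shattered tree.

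**Definition (Learning with a budget of clean inputs).** The integers $T$, $k\ge1$ and $1\le q\le T$ are known. Round $t\in[T]$ proceeds as follows.

1. The learner privately chooses $p_t:\mathcal X\to[0,1]$, possibly at random.
2. The adversary makes $k$ calls, one after another. A call at $z$ returns a fresh random bit with mean $p_t(z)$. Exactly one call is *scored*. Before making it, the adversary fixes its point $Z_t$, a label $Y_t$, and a clean input $X_t$ with $Z_t\in\mathcal U(X_t)$. The answer to this call is the prediction $\hat Y_t$.
3. The learner sees $Z_t,\hat Y_t,Y_t$. It may then request $X_t$, at most $q$ times in the whole game.

The adversary sees only the answers to its calls. In particular, it does not see the requests.

We write
$$\mathrm{Reg}_k(\mathcal H;T,q)=\inf_{\text{learner}}\ \sup_{\text{adversary}}\ \mathbb E\Big[\sum_{t=1}^T\mathbf 1[\hat Y_t\ne Y_t]-\min_{h\in\mathcal H}\sum_{t=1}^T l_{\mathcal U}(h,(X_t,Y_t))\Big].$$
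We define $\mathrm{Reg}_{\rm obl}$ in the same way for adversaries that fix the sequence in advance. When $q=T$, the regret bound of [Ash26] holds against all these adversaries, because it holds for the prediction probabilities on every sequence.

**Theorem 1 ([Ash26, Section 3]).** *Suppose all clean inputs are shown. A shattered tree of depth $\ell$ forces $\ell$ mistakes from every deterministic learner on some realizable sequence. If $\mathrm L_{\mathcal U}(\mathcal H)=d$, some deterministic learner makes at most $d$ mistakes on every realizable sequence.*

For $I\subseteq[T]$, let $f_I$ be the predictor of this learner after it is run on the rounds in $I$. We set $f_I=0$ if those rounds are not realizable. Taking $I$ to be the set of past mistakes shows that $d$ requests suffice in the realizable case.

## 3 A lower bound against adaptive adversaries

We first define the class, then the adversary, and then analyze the game.

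### 3.1 A class on the real line

Let $\mathcal X=\mathbb R$ and $\mathcal U(x)=[x-1,x+1]$. For $c\in\mathbb Z$, *cell* $c$ is the interval $(4c-2,4c+2)$. A *list* is a finite set of cells. Fix an injection $\iota$ from lists into $(0,1)$, and put $x(c,M)=4c+\iota(M)$. This clean input encodes $M$, and perturbing it to $4c$ erases the encoding.

Take a finite set $A$ of cells and a list $M_a$ for each $a\in A$. Suppose $A$ can be split into at most $d$ parts so that each part is contained in the list of each of its members. The associated hypothesis $h$ is the indicator of
$$(4\mathbb Z+2)\ \cup\ \Big\{4c:c\in\bigcup_{a\in A}M_a\Big\}\ \cup\ \bigcup_{a\in A}\mathcal U(x(a,M_a)).$$
Let $\mathcal H_d$ consist of all such hypotheses. A closed interval of length two that avoids $4\mathbb Z+2$ lies in a cell and contains its centre. This gives two properties:

- $h$ has zero robust loss on $(x,1)$ exactly when $x=x(a,M_a)$ for some $a\in A$.
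- $h$ has zero robust loss on $(x,0)$ exactly when $\mathcal U(x)$ lies in a cell that is in none of the lists $M_a$.

**Lemma 2.** $\mathrm L_{\mathcal U}(\mathcal H_d)=d$.

*Proof.* Label every node of level $j\in[d]$ by $(4j,x(j,\{j\}))$. A path $u\in\{0,1\}^d$ is realized by $A=\{j:u_j=1\}$ and $M_j=\{j\}$, so this tree is shattered.

Conversely, consider the learner that decodes the list of every past positive example and predicts $1$ exactly on the listed cells. On a realizable sequence it never errs on label $0$, and it errs at most once on each part of $A$. Apply Theorem 1. ∎

### 3.2 The adversary

Let $T_0=\lfloor T/d\rfloor$. Fix an integer $1\le N\le T_0/8$ and set
$$\varepsilon=8N/T_0,\qquad \tau=\sqrt{82kN}.$$
The adversary plays $d$ blocks of $T_0$ rounds, with fresh randomness and disjoint sets of cells. In any remaining rounds it presents the centre of an unused cell, unperturbed, with label $0$.

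Let $\Theta$ equal $0$ with probability $3/4$ and $1$ with probability $1/8$. Its remaining mass has density $1/(8\pi\sqrt{\theta(1-\theta)})$ on $(0,1)$. Put $F(\theta)=\Pr[\Theta>\theta]\le1/4$, and define
$$\psi(\theta,b)=8\pi F(\theta)\,\frac{b-\theta}{\sqrt{\theta(1-\theta)}}\quad(0<\theta<1),\qquad \psi(0,b)=\psi(1,b)=0.$$
For $b\sim\mathrm{Bernoulli}(\theta)$, the variable $\psi(\theta,b)$ has mean zero and second moment at most $4\pi^2$.

We describe one block. Number its rounds by $[T_0]$ and its calls by $[kT_0]$. Reserve distinct cells $c(i,w)$ for all calls $i$ and all $w\in\{0,1\}^{T_0}$. Draw independent fair *pad* bits $r_{s,i}$, and give round $s$ the list
$$M_s=\{c(i,w):w_s\ne r_{s,i}\}.$$
Initially every $s\in[T_0]$ is *active* and has score zero. Call $i$, made in round $t$, works as follows.

1. Draw a fresh copy $\Theta_i$ of $\Theta$, and put $y_i=\mathbf 1[\Theta_i>0]$.
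2. Draw $b_{s,i}\sim\mathrm{Bernoulli}(\Theta_i)$ independently for active $s$. Put $b_{s,i}=0$ for the others.
3. Let $c_i=c(i,(b_{s,i}\oplus r_{s,i})_s)$, so that $c_i\in M_s$ exactly when $b_{s,i}=1$. Call the predictor at $4c_i$ and receive $o_i$.
4. For each active $s<t$, add $o_i\psi(\Theta_i,b_{s,i})$ to its score. Say that $s$ is *hit* if $o_i=b_{s,i}=1$ and $\Theta_i\le\tau^{-2}$. Deactivate $s$ permanently if it is hit or its score exceeds $\tau$.

The scored call $i$ of round $t$ is chosen uniformly among its $k$ calls, and $Y_t=y_i$. The adversary also draws an independent coin $\zeta_t\sim\mathrm{Bernoulli}(\varepsilon)$. Round $t$ is *real* if $\zeta_t=1$, $\Theta_i=1$, and fewer than $N$ earlier rounds of the block were real. The clean input is $x(c_i,M_t)$ in a real round and $4c_i$ otherwise.

A *survivor* is a real round that is active at the end of its block. If $s$ and $t$ are survivors of one block, then $b_{s,i}=1$ at the scored call $i$ of $t$, so the cell of $t$ is in $M_s$. The survivors of all blocks, with their lists, therefore define a member of $\mathcal H_d$. It is robustly correct on the survivors. It is also robustly correct whenever $Y_t=0$, because those cells are in no list.

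The learner's loss is $\sum_tY_t-\sum_t\hat Y_t(2Y_t-1)$. For a block, let $K$ be its number of survivors and let $\Gamma$ be the sum of $\hat Y_t(2Y_t-1)$ over its rounds. Then
$$\text{regret}\ \ge\ \sum_{\text{blocks}}(K-\Gamma).\tag{1}$$

### 3.3 From tracing to regret

Fix a learner and a block. A round is *exposed* if it is real and its clean input is requested. Let $n$ be the number of exposed rounds, $Q$ the number of requests in the block, and $V=\sum_io_i$. The decision to request $X_t$ is independent of $\zeta_t$, so
$$\mathbb E n\le\varepsilon\,\mathbb EQ.\tag{2}$$

Let $\mathcal F_i$ be generated by:

- the learner's coins and the earlier blocks;
- the variables $(\Theta,b,c,o)$ of the calls before $i$;
- the scored positions and coins $\zeta$ of the completed rounds;
- all pad bits of the rounds exposed so far.

The predictor used at call $i$ is $\mathcal F_i$-measurable. Nothing in $\mathcal F_i$ depends on $r_{s,i}$ for a round $s$ not yet exposed. These bits are therefore still independent and fair, and they completely mask the corresponding $b_{s,i}$ in $c_i$. Let $E_i$ be the set of rounds that are exposed and active just before call $i$. It follows that
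$$\mathbb E[o_i\mid\mathcal F_i,\Theta_i,(b_{s,i})_s]=\phi_i\big((b_{s,i})_{s\in E_i}\big)\tag{3}$$
for an $\mathcal F_i$-measurable function $\phi_i$.

**Lemma 3.** $k\,\mathbb E\Gamma\le41\tau\,\mathbb En-\tfrac12\mathbb EV$.

*Proof.* Condition on $\mathcal F_i$. Let $g(\theta)$ be the mean of $\phi_i(b)$ for independent Bernoulli$(\theta)$ bits. Differentiating this polynomial gives
$$\theta(1-\theta)g'(\theta)=\mathbb E_\theta\Big[\phi_i(b)\sum_{s\in E_i}(b_s-\theta)\Big].$$
By (3) and the choice of $\psi$,
$$\mathbb E\Big[o_i\sum_{s\in E_i}\psi(\Theta_i,b_{s,i})\,\Big|\,\mathcal F_i\Big]=\int_0^1F(\theta)g'(\theta)\,d\theta=\mathbb Eg(\Theta)-g(0).$$
We also have
$$\mathbb E[o_i(2y_i-1)\mid\mathcal F_i]=\mathbb Eg(\Theta)-\tfrac32g(0)=\tfrac32\big(\mathbb Eg(\Theta)-g(0)\big)-\tfrac12\mathbb E[o_i\mid\mathcal F_i].$$
Let $S$ be the total final score of the exposed rounds. Exposure is decided before a round's score starts to change. The scored position of a round is independent of that round's pairs $(o_i,y_i)$. Summing over the calls therefore gives
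$$k\,\mathbb E\Gamma=\tfrac32\mathbb ES-\tfrac12\mathbb EV.$$

It remains to bound $S$. A score is at most $\tau$ before its last increment. Since $\psi(\theta,0)\le0$ and $\psi(\theta,1)\le2\pi\theta^{-1/2}$, an increment is at most $2\pi\tau$ unless it comes from a hit.

For hits, condition on $\mathcal F_i$, on the bits of $E_i$, and on a hit of some given $s\in E_i$. Suppose these bits contain $a\ge1$ ones and $a'\le N$ zeros. By (3), the conditional density of $\Theta_i$ on $(0,\tau^{-2}]$ is proportional to $\theta^{a-1/2}(1-\theta)^{a'-1/2}$. The second factor varies by a ratio of at most $2$, because $(1-\tau^{-2})^N\ge1/2$. So the conditional mean of $\Theta_i^{-1/2}$ is at most
$$2\cdot\frac{a+1/2}{a}\,\tau\le3\tau.$$
A hit thus adds at most $6\pi\tau$ in conditional expectation, and each round is hit at most once. Hence $\mathbb ES\le(1+8\pi)\tau\,\mathbb En$. Finally, $\frac32(1+8\pi)<41$. ∎

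**Lemma 4.** $\mathbb EK\ge N/2-\mathbb En-\mathbb EV/(2k)$.

*Proof.* The number of real rounds is $\min\{N,W\}$, where $W$ is binomial with mean $N$. Its expectation is $N-\frac12\mathbb E|W-N|\ge N-\frac12\sqrt N\ge N/2$.

Let $D_s$ be the event that round $s$ is real and not exposed. It is decided at the end of round $s$. On $D_s$, equation (3) shows that at each later call $b_{s,i}$ and $o_i$ are independent given $(\mathcal F_i,\Theta_i)$. The score of $s$ is then a martingale whose increments have conditional variance at most $4\pi^2\mathbb E[o_i\mid\mathcal F_i]$. The conditional probability of a hit is at most $\tau^{-2}\mathbb E[o_i\mid\mathcal F_i]$. Kolmogorov's maximal inequality for martingales gives
$$\Pr[D_s\text{ and }s\text{ is deactivated}]\le(4\pi^2+1)\,\tau^{-2}\,\mathbb E[\mathbf 1_{D_s}V].$$
At most $N$ of the events $D_s$ occur. The sum over $s$ is therefore at most $41N\tau^{-2}\mathbb EV=\mathbb EV/(2k)$. ∎

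The terms in $\mathbb EV$ will cancel. A learner can provoke false accusations only by answering $1$ often, and it pays for this in its own loss.

**Theorem 5.** *There is an absolute constant $c>0$ such that for all $d,k\ge1$, $T\ge8d$ and $1\le q\le T/50000$,*
$$\mathrm{Reg}_k(\mathcal H_d;T,q)\ \ge\ c\,\min\Big\{T,\ \frac{dkT^2}{q^2}\Big\}.$$

*Proof.* By Lemmas 3 and 4, every block satisfies
$$\mathbb E[K-\Gamma]\ge N/2-\big(1+372\sqrt{N/k}\big)\mathbb En.$$
Sum over the blocks using (1), (2) and $\varepsilon\le16dN/T$. The expected regret is at least
$$dN\Big[\frac12-\frac{16q}{T}\big(1+372\sqrt{N/k}\big)\Big].$$
Choose $N=\lfloor\min\{T_0/8,\ k(T/(50000q))^2\}\rfloor$, which is at least $1$. The bracket is then at least $1/4$, and the theorem follows. ∎

## 4 A matching threshold for every class

Let $\mathrm L_{\mathcal U}(\mathcal H)=d\ge1$. For each sequence of play, fix a best hypothesis, and let $R$ be the set of rounds on which its robust loss is zero.

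**Remark (Enforcing the budget).** Our learners draw their requests in advance. The number of requests is bounded by a sum of independent Bernoulli variables with mean at most $q/2$. By Chebyshev's inequality it exceeds $q$ with probability at most $2/q$. On that event the learner makes no requests and predicts arbitrarily. We analyze the unmodified learner and add $4T/q$ to its regret.

A *copy of rate $\alpha$* draws $\omega\subseteq[T]$, including each round independently with probability $\alpha$, and requests those rounds. It runs exponential weights (Theorem 13) with one expert for each $I\subseteq\omega$ with $|I|\le d$. Expert $I$ uses $f_{I\cap[t-1]}$ in round $t$. The copy outputs the weighted average, a number in $[0,1]$.

**Lemma 6.** *Suppose $\alpha T\ge d$. On any sequence $S$, the absolute loss of a copy exceeds the best robust loss by at most $\mu(\omega,S)+e(\omega)$, where*
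$$\mathbb E_\omega\, e^{\alpha\mu(\omega,S)/2}\le2^d\ \text{ for each fixed }S,\qquad \mathbb E\,e(\omega)\le\sqrt{\tfrac{dT}2\ln\tfrac{e\alpha T}{d}}.$$

*Proof.* Scan $R$ in increasing order, starting with $I=\emptyset$. Call $t$ a *miss* if $f_I(Z_t)\ne Y_t$, and add a miss to $I$ if it belongs to $\omega$. Let $\mu$ be the number of misses. The expert given by the final $I$ errs on $R$ only at misses.

The learner of Theorem 1 errs on every element of the realizable sequence $I$. So there are no more misses once $|I|=d$, and $\mu$ is dominated by a sum of $d$ independent geometric variables with mean $1/\alpha$. Each such variable $G$ satisfies $\mathbb E e^{\alpha G/2}\le\mathbb E(1-\alpha/2)^{-G}=2$.

Let $e(\omega)$ be the bound of Theorem 13. The expected number of experts is $\sum_{l\le d}\binom Tl\alpha^l\le(e\alpha T/d)^d$. Jensen's inequality completes the proof. ∎

**Theorem 7.** *If $\kappa=\sqrt{dkT}/q\le1/4$, then*
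$$\mathrm{Reg}_k(\mathcal H;T,q)\le45\kappa T+\sqrt{dT\ln(1/\kappa)}.$$

*Proof.* Run $m=\lceil\sqrt{kT/d}\rceil$ independent copies of rate $\alpha=q/(2mT)$, with samples $\omega_1,\dots,\omega_m$. Then $1\le1/(4\kappa)\le\alpha T/d\le1/(2\kappa)$. If the copies output $u_1,\dots,u_m$ at a point, the learner uses
$$p=\frac{1+\sum_ju_j}{m+2}.$$

Fix the adversary's coins. The sequence $S$ is then a function of the string $\Pi$ of all $kT$ answers. At each call, $u_j$ is a function of $\omega_j$ and the earlier answers. Compare $p$ with $p_{-j}=(1+\sum_{l\ne j}u_l)/(m+1)$, which does not use $\omega_j$.

Put $a=(m+2)p$ and $b=(m+2)(1-p)$. We have $p-p_{-j}=(u_j-p)/(m+1)$. Also $(m+1)p_{-j}\ge a/2$ and $(m+1)(1-p_{-j})\ge b/2$. Bounding KL divergence by $\chi^2$ divergence gives
$$\sum_j\mathrm{KL}(p\,\|\,p_{-j})\le\frac4{ab}\sum_j(u_j-p)^2\le\frac{4(m+2)p(1-p)}{ab}=\frac4{m+2}.$$
The second inequality holds because $0,1,u_1,\dots,u_m$ lie in $[0,1]$ and have mean $p$. By the chain rule and Lemma 14(a), the mutual information between the samples and $\Pi$ is at most $4kT/m$.

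Apply Lemma 14(b) to $\frac\alpha2\sum_j\mu(\omega_j,S)$. With Lemma 6, this gives
$$\frac1m\sum_j\mathbb E\mu(\omega_j,S)\le\frac2\alpha\Big(\frac{4kT}{m^2}+d\ln2\Big)\le\frac{10d}\alpha\le40\kappa T.$$
In each round, $|p-Y_t|\le\frac1m+\frac1m\sum_j|u_j-Y_t|$. The extra loss is $T/m\le\kappa T$, and enforcing the budget costs at most $4\kappa T$. Finally, $\mathbb Ee(\omega_j)\le\sqrt{dT\ln(1/\kappa)}$. ∎

Since $\sqrt{dT}\le\kappa T$, Theorems 5 and 7 combine as follows.

**Corollary 8.** *Along any sequence of parameters with $T\ge8d$ and $q\le T/50000$, the worst-case optimal regret over classes of dimension $d$ is $o(T)$ if and only if $q/\sqrt{dkT}\to\infty$.*

## 5 Optimal regret in dimension one

In this section $d=k=1$. Theorem 7 charges for information leaked in every round. We now give a learner that leaks only when it departs from a fixed predictor or performs an occasional update.

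We express everything relative to $f_\emptyset$. Put
$$y_t=Y_t\oplus f_\emptyset(Z_t),\qquad a_{s,t}=f_{\{s\}}(Z_t)\oplus f_\emptyset(Z_t)\quad(1\le s<t),\qquad a_{0,t}=0.$$
The learner chooses a bit $\xi_t$ and predicts $f_\emptyset(Z_t)\oplus\xi_t$. For an interval $J$, let $\mathrm{gain}_J(\xi)=\sum_{t\in J}\xi_t(2y_t-1)$. Define $u_t=y_t$ for $t\in R$ and $u_t=1-y_t$ otherwise. The regret equals $\mathrm{gain}_{[T]}(u)-\mathrm{gain}_{[T]}(\xi)$.

Let $R^+=\{t\in R:y_t=1\}$, so that $\mathrm{gain}_J(u)\le|R^+\cap J|$. The learner of Theorem 1 errs at most once, so
$$a_{s,t}=y_t\quad\text{whenever }s\in R^+,\ t\in R,\ s<t.\tag{4}$$

Assume $T\ge2$. For a large absolute constant $C$, set
$$\Lambda=\lceil10\ln T\rceil,\qquad\beta=\frac q{2\Lambda^2T},\qquad\rho=\Big\lceil\frac{C\Lambda^3}{\beta^2}+\Lambda\sqrt T\Big\rceil,\qquad\eta=\frac1{\sqrt T}.$$

### 5.1 A module for one scale

A *module of scale $N$* uses a sample of the first $N$ elements of $R^+$ to predict during the next $N$. Here $N$ is a multiple of $\rho$ with $8\rho\le N\le T$. Its parameters are
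$$n=\lceil\beta N/2\rceil,\quad B=N^2/\rho,\quad r=\min\{1,B/T\},\quad\lambda=\eta/r,\quad\sigma=6\rho/N.$$
They satisfy $C\Lambda^3\le n\le\beta N$, $B\ge8N$, $\Lambda\lambda\le1/8$ and $\sigma\le3/4$.

The module requests a set $\omega$ containing each round independently with probability $\beta$. It keeps log-weights $x_s\in[0,\Lambda]$ for $s\in\omega\cup\{0\}$, initially zero. Round $t$ proceeds as follows.

1. For $b\in\{0,1\}$, *side $b$* consists of the $s\in\omega$ with $s<t$ and $a_{s,t}=b$, together with $n$ dummy entries of log-weight zero. Let $\mu_b$ be the average of its $n$ largest log-weights, and put
$$W_b=\mathbf 1[b=0]\,e^{x_0}+\sum_{s\in\text{side }b}\exp\big(\min\{x_s,\mu_b+4\}\big).$$
2. Output $\xi_t=b$ with probability $W_b/(W_0+W_1)$.
3. After seeing $y_t$, draw $G_t\sim\mathcal N(0,1/\Lambda)$ and put $\nu_t=\mu_{y_t}+3+G_t$. Let $g_t=1-\sigma$ if $y_t=1$, and $g_t=-1$ otherwise.
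4. For $s<t$ let $\delta_{s,t}=(a_{s,t}-\xi_t)g_t$. If this is positive, $s\ne0$ and $x_s>\nu_t$, *withhold* the reward by resetting $\delta_{s,t}=0$.
5. Draw $U_t\sim\mathrm{Bernoulli}(r)$. Add $U_t\ln(1+\lambda\delta_{s,t})$ to $x_s$ and clip the result to $[0,\Lambda]$.

At the end of the round in which it outputs its $B$-th one, the module *stops* and outputs zero from then on. We set $\delta_{s,t}=0$ for $t\le s$ and after the stop.

The truncation in step 1 prevents a few sampled rounds from controlling the output. The fee $\sigma$ ensures that a module which stops has gained a lot. Say that a module *misses* a set $A$ if $|A\cap\omega|<n$.

**Lemma 9.** *Run $\Lambda$ independent modules of scale $N$. A tester adaptively chooses their common inputs $((a_{s,t})_{1\le s<t},y_t)$. From each module it sees $\xi_t$, $U_t$, and also $\nu_t$ when $U_t=1$. At the end it names $A\subseteq[T]$ with $|A|=N$. The probability that all the modules miss $A$ is at most $2^{-\Lambda}$.*

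*Proof.* We may fix the tester's coins. First consider one module, with transcript $\Pi$ of conditional law $P_\omega$. The transcript determines the value that $x_s$ would have for every $s$, whether or not $s\in\omega$. By Lemma 14(a),
$$I(\omega;\Pi)\le\mathbb E\sum_{s\in\omega}\mathrm{KL}(P_\omega\,\|\,P_{\omega\setminus\{s\}}).$$
We bound the contribution of one round, with the past transcript fixed.

On each side fix $n$ entries of largest log-weight and call them *top*. Deleting $s$ from side $b$ lowers $\mu_b$ by at most $\Lambda/n$ if $s$ is top, and leaves it unchanged otherwise. A release of $\nu_t$ thus contributes at most $n\cdot\frac\Lambda2(\Lambda/n)^2=\Lambda^3/(2n)$ in total.

At least $n/(\Lambda+1)$ top entries are at least $\mu_b-1$, so $W_b\ge ne^{\mu_b-1}/(\Lambda+1)$. The share $v_s$ of entry $s$ in $W_b$ is therefore at most $e^5(\Lambda+1)/n$. The shares on one side sum to at most $1$. Deleting $s$ multiplies $W_b$ by a factor in $[1-\epsilon_s,1]$, where
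$$\epsilon_s=v_s+\tfrac\Lambda n\mathbf 1[s\text{ is top}]\le\tfrac12,\qquad\sum_s\epsilon_s^2=O(\Lambda^2/n).$$
The log-odds of $\xi_t$ move by at most $2\epsilon_s$. By Taylor's theorem, a shift $\Delta$ in the log-odds of a bit with mean $p$ has KL divergence at most $\frac12\Delta^2e^{|\Delta|}p$. So the output contributes $O(\Lambda^2p/n)$, where $p$ is the conditional probability that $\xi_t=1$.

The expected numbers of ones and of releases are both at most $B$, and $B\le4n^2/(C\Lambda^3)$. For $C$ large enough,
$$I(\omega;\Pi)=O(\Lambda^3B/n)\le n/100.$$
A fixed $A$ is missed with probability at most $e^{-\beta N/8}\le e^{-n/8}$, by Chernoff's bound. Apply Lemma 14(b) to $\frac n8\mathbf 1[A\text{ is missed}]$. The tester's set is missed with probability at most $\frac8n(\frac n{100}+\ln2)\le\frac12$.

Now let $w(\pi)$ be the largest conditional probability of a miss that a tester can achieve against one module, starting from a partial history $\pi$ of inputs and replies. It is defined by backward induction over finitely many moves, and $w(\emptyset)\le1/2$. Given the joint history, the modules' samples are independent, each with the posterior given by its own history. The product of their values $w$ is therefore a supermartingale. At the end it bounds the conditional probability that all of them miss $A$. ∎

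**Lemma 10.** *With probability $1-O(T^{-4})$, a module of scale $N$ satisfies both of the following.*

*(a) If it stops, its total gain at that time is at least $2N$.*

*(b) Let $A\subseteq R^+$ be a set that it does not miss. Let $J$ be an interval after $\max A$ with $|R^+\cap J|\le N$ and $\mathrm{gain}_J(u)\ge0$. If the module has not stopped by the end of $J$, then $\mathrm{gain}_J(\xi)\ge\mathrm{gain}_J(u)-12\rho$.*

*Proof.* We exclude three unlikely events and then argue deterministically.

First, all $|G_t|\le1$, except with probability $2Te^{-\Lambda/2}$.

Second, consider $\Phi=\sum_{s\in\omega\cup\{0\}}e^{x_s}$, frozen just before the first round with $G_t>1$. Suppose $y_t=y$ and $G_t\le1$. If $\xi_t\ne y$, the rewarded entries have total weight at most $W_y$. If $\xi_t=y$, the penalized entries have total weight at least $W_{1-y}-n$. The expected change of $\Phi$ before clipping is at most
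$$\eta|g_t|\,\frac{W_{1-y}W_y-W_y(W_{1-y}-n)}{W_0+W_1}\le n.$$
Clipping adds at most $T+1$. Thus $\Phi+3T(T-t)$ is a nonnegative supermartingale. Except with probability $5T^2e^{-\Lambda}$, it stays below $e^\Lambda$, and then no log-weight is clipped from above.

Third, put $\gamma=2\Lambda\lambda\le1/4$ and $\varphi(\delta)=\delta-\gamma|\delta|$, which is increasing. For $|z|\le\lambda$, Taylor's theorem gives $(1+z)^{-\Lambda}\le1-\Lambda z+2\Lambda^2z^2$. Define
$$P_s(t)=\sum_{i\le t}\big[U_i\ln(1+\lambda\delta_{s,i})-\eta\varphi(\delta_{s,i})\big].$$
Since $U_i$ is drawn after $\delta_{s,i}$ and $|\delta_{s,i}|\le1$, the process $e^{-\Lambda P_s}$ is a supermartingale. Except with probability $(T+1)^3e^{-\Lambda}$, no $P_s$ drops by more than $1$ over any interval.

Outside these events, put $\tilde x_s(t)=x_s(t)+\max_{0\le i\le t}P_s(i)-P_s(t)$, where $x_s(t)$ is the log-weight after round $t$. Then
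$$x_s(t)\le\tilde x_s(t)\le x_s(t)+1,\qquad\tilde x_s(t)-\tilde x_s(t-1)\ge\eta\varphi(\delta_{s,t}).\tag{5}$$
We will also use $(\Lambda+1)/\eta\le2\rho$ and $\gamma rT\le2\rho$.

For (a), let $\Gamma$ be the gain at the stop. There have been $B=rT$ ones, of which $(B+\Gamma)/2$ had $y_t=1$. Summing (5) for $s=0$ gives
$$2\rho\ge\sum_t\varphi(-\xi_tg_t)\ge-\Gamma+\sigma\frac{B+\Gamma}2-\gamma B.$$
Since $\sigma B=6N$, we get $(1-\sigma/2)\Gamma\ge3N-4\rho\ge2N$.

For (b), let $z(t)=\min_{s\in A\cap\omega}\tilde x_s(t)$ and $\delta_t^*=(u_t-\xi_t)g_t$. We claim that
$$z(t)\ge z(t-1)+\eta\varphi(\delta_t^*)\qquad(t\in J).\tag{6}$$
Take $s\in A\cap\omega$. If $\delta_{s,t}\ge\delta^*_t$, then (5) shows that $\tilde x_s(t)$ is at least the right side of (6).

Suppose instead that $\delta_{s,t}<\delta_t^*$. By (4) and the definition of $u_t$, we always have $(a_{s,t}-\xi_t)g_t\ge\delta_t^*$. So the reward was withheld and $\delta_t^*>0$. The latter forces $t\in R$, and hence all of $A\cap\omega$ is on side $y_t$. This set has at least $n$ members, so $\mu_{y_t}\ge z(t-1)-1$. Therefore
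$$\tilde x_s(t)\ge x_s(t-1)>\nu_t\ge\mu_{y_t}+2\ge z(t-1)+1,$$
which proves (6).

Summing (6) over $J$ gives
$$2\rho\ge\sum_{t\in J}\varphi(\delta_t^*)\ge\mathrm{gain}_J(u)-\mathrm{gain}_J(\xi)-\sigma N-\gamma\sum_{t\in J}|u_t-\xi_t|.$$
Since $\mathrm{gain}_J(u)\ge0$, the sequence $u$ has at most $2N$ ones in $J$. The last sum is thus at most $\min\{T,2N+B\}\le2rT$. Using $\sigma N=6\rho$ gives (b). ∎

### 5.2 From modules to a learner

**Theorem 11.** *If $\mathrm L_{\mathcal U}(\mathcal H)=1$, then for all $T\ge8$ and $1\le q\le T$,*
$$\mathrm{Reg}_1(\mathcal H;T,q)=O\Big(\sqrt T\log^2T+\frac{T^2}{q^2}\log^8T\Big).$$
*For the class $\mathcal H_1$, the optimal regret is $\Omega(\min\{T,\sqrt T+T^2/q^2\})$.*

*Proof.* We show that the regret is $O(\Lambda\rho)$. This is trivial if $8\rho>T$. Otherwise let $N_j=2^{j+3}\rho$, and let $j^*\le\Lambda$ be the first index with $N_{j^*}>T$. For each $j<j^*$ run $\Lambda$ independent modules of scale $N_j$. Together they make at most $q/2$ requests in expectation.

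A *schedule* splits time into at most $\Lambda+1$ intervals, and on each it follows one module or the constant zero. There are $e^{O(\Lambda^2)}$ schedules. The learner runs exponential weights over them, at a cost of $O(\Lambda\sqrt T)$.

Let $A_j$ be the first $N_j$ elements of $R^+$ and let $t_j=\max A_j$. If $|R^+|<N_j$, put $t_j=T$ instead. A tester as in Lemma 9 can simulate the adversary, the other scales and the exponential weights. So with probability $1-O(1/T)$, all modules satisfy Lemma 10, and for each existing $A_j$ some module of scale $N_j$ does not miss it.

On this event we prove by induction on $j\le j^*$ that some schedule $\xi$ on $[t_j]$, with at most $j+1$ intervals, satisfies
$$\mathrm{gain}_{[t_j]}(\xi)\ge\mathrm{gain}_{[t_j]}(u)-8\rho-12\rho j.$$
For $j=0$ use the constant zero. For the step, let $J=(t_j,t_{j+1}]$, which we may assume is nonempty. Take a module of scale $N_j$ that does not miss $A_j$.

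- If it has stopped by time $t_{j+1}$, follow it on all of $[t_{j+1}]$. By Lemma 10(a), its gain is at least $2N_j\ge\mathrm{gain}_{[t_{j+1}]}(u)$.
- Otherwise, if $\mathrm{gain}_J(u)<0$, extend the previous schedule by zero on $J$.
- Otherwise, extend the previous schedule by this module and apply Lemma 10(b).

Since $t_{j^*}=T$, the expected regret is $O(\Lambda\rho)$, including the cost of enforcing the budget.

For the lower bound, repeat the root of the tree in Lemma 2 with fair random labels. The learner's expected loss is $T/2$, while the better of two hypotheses has expected loss $T/2-\Omega(\sqrt T)$. Theorem 5 supplies the other term when $q\le T/50000$. For larger $q$ that term is $O(1)$. ∎

## 6 Oblivious adversaries

We finally show that the threshold $\sqrt{dT}$ is caused by adaptivity.

**Theorem 12.** *Let $2d\le q\le T$. Every class of dimension $d$ satisfies*
$$\mathrm{Reg}_{\rm obl}(\mathcal H;T,q)=O\big(dT/q+\sqrt{dT\log(q/d)}\big).$$
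*Moreover, $\mathrm{Reg}_{\rm obl}(\mathcal H_d;T,q)\ge dT/(16q)$.*

*Proof.* For the upper bound, run one copy of rate $q/(2T)$ and apply Lemma 6 and Jensen's inequality.

For the lower bound, use $d$ blocks of $T_0=\lfloor T/d\rfloor$ rounds, and treat any remaining rounds as in Section 3.2. Put $\varepsilon=d/(4q)$. Let $Z_t=4t$ and let the labels be independent fair bits. Make each round with label $1$ real, independently, with probability $2\varepsilon$. Let $A$ be the set of real rounds of a block. Use $X_t=x(t,A)$ for $t\in A$, and $X_t=Z_t$ otherwise. Then (1) holds with $K=|A|$, and $\mathbb EK=\varepsilon T_0$.

Until a real round of the block has been requested, each request finds one with probability at most $2\varepsilon$, and each round contributes zero to $\mathbb E\Gamma$. Afterwards the learner knows $A$. A round outside $A$ has label $1$ with probability at most $1/2$, so only real rounds contribute positively. Whether $t$ is real is independent of whether a real round was requested before $t$. Hence $\mathbb E\Gamma\le\varepsilon T_0\cdot2\varepsilon\,\mathbb EQ$, where $Q$ counts the requests in the block.

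The expected regret is at least $\varepsilon T_0(d-2\varepsilon q)\ge dT/(16q)$. By averaging, some fixed sequence attains this. ∎

## 7 Conclusion

We have measured how far the clean-input assumption of robust online learning can be weakened. In the worst case over classes of dimension $d$, the threshold for sublinear regret is $d$ against an oblivious adversary and $\sqrt{dT}$ against an adaptive one. It is linear in $T$ against an adversary that can call the predictor $T/d$ times per round. In dimension one, regret $\tilde O(\sqrt T)$ against an adaptive adversary costs $\tilde\Theta(T^{3/4})$ clean inputs.

Two questions remain open.

- For $d\ge2$ or $k\ge2$, our bounds on the average regret caused by the budget are of order $\kappa^2$ and $\kappa$. Is the lower bound tight? Section 5 relies on having one fixed predictor from which departures are counted, and on every call being scored.
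- The clean inputs of $\mathcal H_d$ encode very long lists. How does the threshold change if each perturbed input has a bounded number of possible clean inputs?

## References

[AB26] S. Ashkezari and S. Ben-David. Optimal multiclass online regret with arbitrary label spaces. arXiv:2610.32339, 2026.

[ABD+21] N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor and E. Yogev. Adversarial laws of large numbers and optimal regret in online classification. STOC, 2021.

[AFKT23] H. Asi, V. Feldman, T. Koren and K. Talwar. Private online prediction from experts: separations and faster rates. COLT, 2023.

[AHR26] I. Attias, S. Hanneke and A. Ramaswami. Regret-oracle complexity tradeoffs in agnostic online learning. arXiv:2605.07155, 2026.

[Ash26] S. Ashkezari. Robust online learning. arXiv:2602.06775, 2026.

[Bla23] G. Blanc. Subsampling suffices for adaptive data analysis. STOC, 2023.

[BPS09] S. Ben-David, D. Pál and S. Shalev-Shwartz. Agnostic online learning. COLT, 2009.

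[CL06] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[CLS05] N. Cesa-Bianchi, G. Lugosi and G. Stoltz. Minimizing regret with label efficient prediction. IEEE Transactions on Information Theory, 2005.

[DNR+09] C. Dwork, M. Naor, O. Reingold, G. Rothblum and S. Vadhan. On the complexity of differentially private data release. STOC, 2009.

[FS18] V. Feldman and T. Steinke. Calibrating noise to variance in adaptive data analysis. COLT, 2018.

[FT01] A. Fiat and T. Tassa. Dynamic traitor tracing. Journal of Cryptology, 2001.

[HKM+20] A. Hassidim, H. Kaplan, Y. Mansour, Y. Matias and U. Stemmer. Adversarially robust streaming algorithms via differential privacy. NeurIPS, 2020.

[HMR+23] S. Hanneke, S. Moran, V. Raman, U. Subedi and A. Tewari. Multiclass online learning and uniform convergence. COLT, 2023.

[HU14] M. Hardt and J. Ullman. Preventing false discovery in interactive data analysis is hard. FOCS, 2014.

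[KMNS21] H. Kaplan, Y. Mansour, K. Nissim and U. Stemmer. Separating adaptive streaming from oblivious streaming. arXiv:2101.10836, 2021.

[Lit88] N. Littlestone. Learning quickly when irrelevant attributes abound. Machine Learning, 1988.

[PR23] B. Peng and A. Rubinstein. Near optimal memory-regret tradeoff for online learning. FOCS, 2023.

[RZ16] D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.

[SU15] T. Steinke and J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. COLT, 2015.

[Tar08] G. Tardos. Optimal probabilistic fingerprint codes. Journal of the ACM, 2008.

## Appendix A: Expert advice and mutual information

**Theorem 13 ([CL06, Theorem 2.2]).** *Consider $M$ experts with predictions in $[0,1]$ and a known horizon $T$. On every sequence of expert predictions and binary labels, the suitably tuned exponentially weighted average has absolute loss at most that of the best expert plus $\sqrt{(T/2)\ln M}$.*

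**Lemma 14.** *Let $\omega=(\omega_1,\dots,\omega_m)$ have independent coordinates with finite ranges, and let $\Pi$ have conditional law $P_\omega$.*

*(a) If the laws $Q^j_\omega$ do not depend on $\omega_j$, then $I(\omega;\Pi)\le\sum_j\mathbb E\,\mathrm{KL}(P_\omega\,\|\,Q_\omega^j)$.*

*(b) If $\phi$ is bounded and $\mathbb E_\omega e^{\phi(\omega,\pi)}\le M$ for every fixed $\pi$, then $\mathbb E\phi(\omega,\Pi)\le I(\omega;\Pi)+\ln M$.*

*Proof.* By independence,
$$I(\omega_j;\Pi\mid\omega_{<j})=I(\omega_j;\Pi,\omega_{<j})\le I(\omega_j;\Pi,\omega_{-j})=I(\omega_j;\Pi\mid\omega_{-j}).$$
The last quantity is the minimum of $\mathbb E\,\mathrm{KL}(P_\omega\|Q)$ over laws $Q$ that depend only on $\omega_{-j}$. Summing over $j$ proves (a). Part (b) is the Donsker–Varadhan inequality, applied to the joint law of $(\omega,\Pi)$ and the product of its marginals. ∎
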